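# Sparse Principal Component Analysis for Stationary Time Series with Arbitrary Nuisance Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate of sparse principal component analysis from one trajectory of a stationary Gaussian time series, when nothing is assumed about the temporal dependence outside the principal subspace. The remaining directions need not be mixing or ergodic, and they may be coupled with the principal components at all nonzero lags. For the leading eigenvector, the rate is an explicit functional of the spectral measure of the first principal component alone. The upper and lower bounds agree up to absolute constants for every series length, dimension, eigengap and spectral profile. One estimator, which needs only the sparsity level, attains all these rates, and it extends to principal subspaces. In particular, the rate for independent data is attainable as soon as the principal components have short memory. Ordinary sparse principal component analysis can be inconsistent in the same situation, even for stable vector autoregressions.

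## 1 Introduction

Let $X_1,\dots,X_T\in\mathbb R^d$ be consecutive observations of a centered stationary Gaussian process with marginal covariance matrix $\Sigma$. The basic example is the vector autoregression
$$X_{t+1}=AX_t+Z_{t+1}\quad(t\in\mathbb Z).$$
We want to estimate the leading eigenvector $u_1$ of $\Sigma$, which has at most $s$ nonzero entries. The dimension $d$ may be much larger than $T$. We measure the eigengap by a number $\theta>0$ with $\lambda_1(\Sigma)\ge(1+\theta)\lambda_2(\Sigma)$.

For independent data, the minimax squared error has order $\min\{1,(1+\theta)k/(\theta^2T)\}$, where $k\asymp s\log(ed/s)$ (Vu and Lei, 2013; Cai et al., 2013). Wang et al. (2013) began the study of dependent data. They regard $A$ as a nuisance parameter, use the estimator designed for independent data, and obtain a bound in which $T$ is replaced by $T(1-\|A\|_2)$. The deviation bounds of Basu and Michailidis (2015) replace $\|A\|_2$ by the supremum of the spectral density over sparse directions. Fujimori et al. (2023) analyze penalized sparse principal component estimators under mixing conditions, and Shu and Nan (2019) estimate large covariance matrices under polynomially decaying correlations.

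All these results restrict the dependence of the whole vector process. Slow directions therefore spoil the bounds even when they are unrelated to the principal component. This leaves two questions. Can the dynamics be left unrestricted, as a nuisance parameter should be? Which feature of the dependence determines the difficulty of the problem?

In this paper we answer both questions. Divide the frequency circle into $T$ equal bands. Let $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$ be the fractions of the variance of the scalar series $u_1^{\mathrm T}X_t$ that lie in these bands. With everything else unrestricted, we prove that the minimax squared error has order
$$
\min\left\{1,\ \frac1\theta\cdot
\frac{\sum_{j\le k}\mu_{(j)}+\big(k\sum_{k<j\le \lceil k/\theta^2\rceil}\mu_{(j)}^2\big)^{1/2}}
{k^{-1}\big(\sum_{j\le k}\mu_{(j)}^{1/2}\big)^2+\sum_{j>k}\mu_{(j)}}\right\}.\tag{1.1}
$$
One estimator attains (1.1) without knowing $\theta$ or the spectrum, and no logarithmic factor is lost. For vector autoregressions, the factor $1/(1-\|A\|_2)$ can be replaced by $\sum_{h\ge0}|u_1^{\mathrm T}A^hu_1|$. This sum can equal one while $A$ is arbitrarily close to having $d-1$ unit roots. A new estimator is necessary, because the ordinary one fails on such models. Formula (1.1) also shows that the familiar factor $\theta^{-2}$ is not universal: under strong long memory the correct factor is $\theta^{-1}$.

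Our construction draws on several earlier ideas. Bartlett (1935) observed that the sample correlation of two independent series has small variance if either series is white. Treating periodogram peaks as outliers appears in spectrum estimation (von Sachs, 1994) and in regression with a spectrally sparse confounder (Schur and Peters, 2024). We assume no spectral sparsity. Lyu and Yuan (2025) use temporal weights to improve principal component analysis in factor models. Estimation through pairwise comparisons follows Birgé (2006) and Lugosi and Mendelson (2020).

## 2 Background

The letters $c,C$ denote positive absolute constants that may change from line to line. For $q>0$ we write $\|x\|_q=(\sum_j|x_j|^q)^{1/q}$, including the case $q=1/2$. Products, powers and absolute values of vectors are taken entrywise. The vector $x_J$ equals $x$ on the index set $J$ and zero elsewhere. For $x\ge0$, the entries in decreasing order are $x_{(1)}\ge x_{(2)}\ge\cdots$, padded with zeros. We abbreviate $\lambda_i(\Sigma)$ to $\lambda_i$.

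Let $\mathcal P_0(s,m)$ be the set of $m$-dimensional subspaces of $\mathbb R^d$ supported on at most $s$ coordinates, where $m\le s\le d$ and $m<d$. For two such subspaces, with projection matrices $\Pi_{\mathcal V},\Pi_{\mathcal V'}$ and largest canonical angle $\alpha$, put
$$D(\mathcal V,\mathcal V')=\|\Pi_{\mathcal V}-\Pi_{\mathcal V'}\|_2=\sin\alpha .$$
A *canonical pair* consists of unit vectors $v\in\mathcal V$ and $v'\in\mathcal V'$ with $\Pi_{\mathcal V}v'=v\cos\alpha$ and $\Pi_{\mathcal V'}v=v'\cos\alpha$. Such a pair exists by the singular value decomposition.

Put $\sigma^2(v)=v^{\mathrm T}\Sigma v$. The spectral measure $F_v$ is the symmetric measure on $\mathbb R/2\pi\mathbb Z$ with
$$\mathrm{Cov}(v^{\mathrm T}X_{t+h},v^{\mathrm T}X_t)=\int e^{ih\omega}\,dF_v(\omega).$$
It need not have a density. When $\sigma(v)>0$, we write $\mu^v=F_v/\sigma^2(v)$.

For $j\in\mathbb Z/T\mathbb Z$, let $\omega_j=2\pi j/T$, and let $I_j$ be the arc of length $2\pi/T$ centered at $\omega_j$. The *profile* of a measure $\mu$ is the vector with entries $\mu_j=\mu(I_j)$. Mass at a common endpoint of two arcs is split equally between them.

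## 3 Sparse Principal Component Analysis by Spectral Comparisons

Throughout, $k=\lceil C_0s\log(ed/s)\rceil$, where $C_0$ is a fixed, sufficiently large absolute constant. With the taper $h_t=\{2/(T+1)\}^{1/2}\sin\{\pi t/(T+1)\}$, define
$$y_j(v)=T^{-1/2}\sum_{t=1}^Th_te^{-it\omega_j}v^{\mathrm T}X_t,\qquad W_j(v,w)=\mathrm{Re}\{y_j(v)\overline{y_j(w)}\}.$$
The cross-periodogram $W(v,w)\in\mathbb R^T$ is symmetric and bilinear in $(v,w)$. We write $W(v)=W(v,v)$. Since $\sum_t h_t^2=1$, Parseval's identity gives $\sum_jEW_j(v,w)=v^{\mathrm T}\Sigma w$.

In any direction, at most $k$ bands carry more than a fraction $1/k$ of the variance, however strong the dependence is. We limit the influence of these bands with two functionals. For $x\in\mathbb R^T$ and $\ell\in\mathbb R$, let
$$Q(x,\ell)=\inf_{x=a+b}\Big\{\Big|\sum_ja_j-\ell\Big|+k^{1/2}\|a\|_2+k^{-1}\|b\|_{1/2}\Big\}.\tag{3.1}$$
The three terms are a discrepancy from $\ell$, a standard error, and a price for setting entries aside. For $x\ge0$, let
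$$L(x)=\min\Big\{\sum_j\frac{x_j}{1+\gamma'_j+\gamma''_j}:\ \gamma',\gamma''\ge0,\ \|\gamma'\|_2^2\le k,\ \|\gamma''\|_1\le k\Big\}.\tag{3.2}$$
We will show that $L\{W(v)\}$ is a lower confidence bound for $\sigma^2(v)$ under every stationary Gaussian law.

Take distinct $\mathcal V,\mathcal V'\in\mathcal P_0(s,m)$ with largest canonical angle $\alpha$. For a canonical pair $(v,v')$, let $z\perp v$ and $z'\perp v'$ be unit vectors in $\mathrm{span}(v,v')$. We say that $\mathcal V$ *defeats* $\mathcal V'$ if every canonical pair satisfies
$$
\begin{aligned}
Q\{W(v,z),0\}&<Q\{W(v',z'),0\}&&\text{when }\alpha\le\pi/4,\\
L\{W(v)\}&>L\{W(v')\}&&\text{when }\alpha\ge\pi/4 .
\end{aligned}\tag{3.3}
$$
The first comparison asks which vector looks more like an eigenvector. The second asks which has the larger guaranteed variance. No subspace defeats itself. Define
$$R(\mathcal V)=\sup\{D(\mathcal V,\mathcal V'):\ \mathcal V'\in\mathcal P_0(s,m),\ \mathcal V\text{ does not defeat }\mathcal V'\}.$$
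Two subspaces cannot defeat each other, so $D(\mathcal V,\mathcal V')\le\max\{R(\mathcal V),R(\mathcal V')\}$.

If $\inf R>0$, let $\widehat{\mathcal U}$ be any candidate with $R(\widehat{\mathcal U})\le2\inf R$. If $\inf R=0$, a minimizing sequence is Cauchy, and we let $\widehat{\mathcal U}$ be its limit. In both cases,
$$D(\widehat{\mathcal U},\mathcal V)\le2R(\mathcal V)\quad\text{for all }\mathcal V\in\mathcal P_0(s,m).\tag{3.4}$$
The relation "does not defeat" is closed in the two subspaces and the data, so $R$ is upper semicontinuous. We may therefore search along a fixed countable dense set, which makes $\widehat{\mathcal U}$ measurable. For $m=1$ we write $\widehat{\mathcal U}=\mathrm{span}(\widehat u_1)$. Like the estimator of Wang et al. (2013), this estimator involves a combinatorial search.

## 4 Theoretical Properties

All proofs are in the appendix. Let $\mathcal M(s,m,\theta)$ be the class of all centered stationary Gaussian processes such that
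$$\lambda_m>0,\qquad\lambda_m\ge(1+\theta)\lambda_{m+1},\qquad\mathcal U\in\mathcal P_0(s,m),$$
where $\mathcal U$ is the $m$-dimensional principal subspace of $\Sigma$. This class places no restriction on temporal dependence.

Put $\theta_0=\min(\theta,1)$ and $n=\lceil k/\theta_0^2\rceil$. For a probability measure $\mu$, define from its profile
$$\Phi(\mu)=\sum_{j\le k}\mu_{(j)}+\Big(k\sum_{k<j\le n}\mu_{(j)}^2\Big)^{1/2},\qquad
\Psi(\mu)=\frac1k\Big(\sum_{j\le k}\mu_{(j)}^{1/2}\Big)^2+\sum_{j>k}\mu_{(j)},$$
$$\varepsilon^2(\mu)=\min\Big\{1,\frac{\Phi(\mu)}{\theta\,\Psi(\mu)}\Big\}.$$
Note that $1-\Phi\le\Psi\le1$ and $\Phi\le2$. Our first result concerns the leading eigenvector.

**Theorem 4.1.** For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. For all $T\ge1$, all $\theta>0$ and every process in $\mathcal M(s,1,\theta)$, with probability at least $1-\delta-e^{-ck}$,
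$$\sin^2\angle(u_1,\widehat u_1)\le C_\delta\,\varepsilon^2(\mu^{u_1}).$$

The same procedure estimates principal subspaces.

**Theorem 4.2.** Consider a process in $\mathcal M(s,m,\theta)$ and put $\Phi_*=\sup_{u\in\mathcal U\setminus\{0\}}\Phi(\mu^u)$. If $\theta\le1$ or $\Phi_*\le c$, then with probability at least $1-e^{-ck}$,
$$D^2(\mathcal U,\widehat{\mathcal U})\le C\,\Phi_*/\theta .$$

For the lower bound, let $\mathcal M(s,m,\theta,\mu)$ be the subclass in which $\mu^u=\mu$ for every nonzero $u\in\mathcal U$. Let $P_T$ be the spectral density of the scalar lag 1 autoregression with variance one and coefficient $1-1/T$. For $\Lambda\ge1$, we call a symmetric probability measure $\mu$ *$\Lambda$-regular* in either of two cases: it is supported on the frequencies $\omega_j$, or it has a density $f$ with $P_T*f\le\Lambda f$.

**Theorem 4.3.** Let $2m\le s\le d$, $T\ge1$ and $\theta>0$. For every $\Lambda$-regular $\mu$,
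$$\inf_{\widetilde{\mathcal U}}\ \sup_{\mathcal M(s,m,\theta,\mu)}\mathbb P\big\{D^2(\mathcal U,\widetilde{\mathcal U})\ge c\,\varepsilon^2(\mu)/\Lambda\big\}\ge\frac14,$$
where the infimum is over all estimators.

**Remark 4.4.** Every symmetric probability measure $\mu$ has the same profile as the 1-regular measure $\sum_j\mu_j\delta_{\omega_j}$. Take $\delta=1/10$, and take $C_0$ large enough that $e^{-ck}\le1/10$. For $s\ge2$, Theorems 4.1 and 4.3 then show that $\varepsilon^2(\mu)$ is the minimax rate, in probability, over the processes whose first principal component has any prescribed profile. For regular $\mu$, it remains the minimax rate when the entire autocorrelation function of that component is known. For $s\ge2m$, Theorem 4.2 is optimal in the same sense.

We next specialize to principal components with short memory.

**Corollary 4.5.** For a process in $\mathcal M(s,m,\theta)$, let
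$$\tau=\sup_{u\in\mathcal U\setminus\{0\}}\sum_{h\in\mathbb Z}|\mathrm{Corr}(u^{\mathrm T}X_0,u^{\mathrm T}X_h)|.$$
If $k\tau\le cT$, then with probability at least $1-e^{-ck}$,
$$D^2(\mathcal U,\widehat{\mathcal U})\le C\,\frac{1+\theta}{\theta^2}\cdot\frac{\tau\,s\log(ed/s)}{T}.$$
This applies to stationary vector autoregressions of any lag. For lag 1 and $m=1$, we have $\tau=1+2\sum_{h\ge1}|u_1^{\mathrm T}A^hu_1|$.

Ordinary sparse principal component analysis has no such guarantee. For a fixed nonzero positive semidefinite $B\in\mathbb R^{T\times T}$, put $S_B=\sum_{t,t'}B_{tt'}X_tX_{t'}^{\mathrm T}$. This form covers the sample covariance matrix after any fixed tapering, differencing, subsampling or scalar linear filtering.

**Proposition 4.6.** Let $C(1+\theta)\le s\le d$. For every $T$ and $B$, there is a lag 1 vector autoregression with $\Sigma=I_d+\theta e_1e_1^{\mathrm T}$, $\|A\|_2<1$ and $\tau=1$ for which the following holds. With probability at least $0.9$, every maximizer $\widetilde u$ of $v^{\mathrm T}S_Bv$ over $s$-sparse unit vectors satisfies $|\sin\angle(u_1,\widetilde u)|\ge1/2$.

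## 5 Implications of the Main Results

We evaluate the rate in three examples with $m=1$ and $\mu=\mu^{u_1}$. The rest of the process is arbitrary in each of them.

**Example 5.1.** Fix $\theta$, and let $\mu$ have any fixed density. If $s\log(ed/s)=o(T)$, the $n$ heaviest bands have total length $o(1)$. Absolute continuity then gives $\Phi\to0$ and $\Psi\to1$. Hence $\widehat u_1$ is consistent under the same sample size condition as for independent data, whatever the memory of the series.

**Example 5.2.** Let $\mu$ have density $f(\omega)\asymp|\omega|^{-\beta}$ with $0\le\beta<1$. The maximal function of $f$ is bounded by a multiple of $f$, so $\mu$ is regular uniformly in $T$. We have $\mu_{(j)}\asymp T^{\beta-1}j^{-\beta}$ for $j\le T$. For $\theta\le1$ and $k\le\theta^2T$, we get $\Psi\asymp1$. Up to constants depending on $f$, the minimax squared error is the minimum of one and
$$
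\begin{cases}
\{k/(\theta^2T)\}^{1-\beta},&\beta<1/2,\\
\{k\log(e/\theta)/(\theta^2T)\}^{1/2},&\beta=1/2,\\
\theta^{-1}(k/T)^{1-\beta},&\beta>1/2 .
\end{cases}
$$
The exponent of $1/\theta$ decreases from two to one as the memory increases.

**Example 5.3.** Let the principal component be white noise plus a nearly integrated series that carries a fraction $p\le1/2$ of its variance. Thus $f=pP_T+(1-p)/(2\pi)$. This density is regular, and $\mu_{(j)}\asymp pj^{-2}+T^{-1}$ for $j\le T$. For $k\le T$,
$$\varepsilon^2(\mu)\asymp\min\Big\{1,\ \frac p\theta+\frac{(1+\theta)k}{\theta^2T}\Big\}.$$
The persistent part adds a cost that does not depend on $s$ or $d$.

## 6 Discussion

When the nuisance dynamics are unrestricted, the price of dependence in sparse principal component analysis is set by the spectrum of the principal components. Stationarity alone is enough to control the other directions.

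Three questions remain open. The first is whether a polynomial time method can tolerate arbitrary nuisance dynamics, possibly at a larger sample size. The second is how far the Gaussian assumption can be weakened. The third is the rate for $m>1$ when $\theta$ is large and $\Phi_*$ is of order one, which Theorem 4.2 does not cover.

## Appendix A

### Proof of Theorems 4.1 and 4.2

We first present four lemmas. The functional $Q$ is absolutely homogeneous in $(x,\ell)$. Its square root is subadditive, because $\|\cdot\|_{1/2}^{1/2}$ is subadditive and the other terms in (3.1) are seminorms. In particular, $Q$ is continuous and
$$Q(x+x',\ell+\ell')\le2Q(x,\ell)+2Q(x',\ell').\tag{A.1}$$
Define $L_0$ as in (3.2), but with the constraint $\|\gamma''\|_1\le k/2$. Then $L\le L_0\le2L$. We also use the permutation invariant norm
$$H(x)=\max\Big\{\sum_j\gamma_j|x_j|:\ \gamma\in[0,1]^T,\ \|\gamma\|_2^2\le k\Big\}\le\min\{\|x\|_1,k^{1/2}\|x\|_2\}.$$
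The first lemma is deterministic. Its first inequality is a case of the formula of Holmstedt (1970).

**Lemma A.1.** (a) Let $J$ index the $\min(k,T)$ largest entries of $|x|$. Then
$$\max\{\|x_J\|_1,k^{1/2}\|x_{J^c}\|_2\}\le H(x)\le\|x_J\|_1+k^{1/2}\|x_{J^c}\|_2,$$
and $Q(x,\ell)\le|\sum_jx_j-\ell|+3H(x)$.

(b) If $x\ge0$, then $L(x)\ge\ell-3Q(x,\ell)$.

(c) If $x,x'\ge0$, then $L(x)\le L_0(x')+\ell+3Q(x-x',\ell)$.

(d) If $x\ge0$, then $Q(x,0)\le40L(x)$ and $\Psi(x)\le20L(x)$.

(e) The map $y\mapsto L(|y|^2)^{1/2}$ is a norm on $\mathbb C^T$, nondecreasing in each $|y_j|$.

*Proof.* (a) The upper bound on $H$ follows from the Cauchy–Schwarz inequality. Taking $\gamma=1_J$ gives $H\ge\|x_J\|_1$. If $x_{J^c}\neq 0$, the vector $\gamma=k^{1/2}|x_{J^c}|/\|x_{J^c}\|_2$ gives the other lower bound when it is admissible. When it is not admissible, $k^{1/2}\|x_{J^c}\|_2\le k\|x_{J^c}\|_\infty\le\|x_J\|_1$. To bound $Q$, take $b=x_J$ and use $\|x_J\|_{1/2}\le k\|x_J\|_1$.

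(b) Let $\gamma=\gamma'+\gamma''$ be admissible in (3.2). Then $\gamma/(1+\gamma)\le\gamma'+\min(\gamma'',1)$ has Euclidean norm at most $2k^{1/2}$. For vectors $a,b$, put $e=\min(|a|,|b|)$. Hölder's inequality gives
$$\|e\|_1\le\sum_j|a_j|^{2/3}|b_j|^{1/3}\le(k^{1/2}\|a\|_2)^{2/3}(k^{-1}\|b\|_{1/2})^{1/3}.$$
Therefore
$$\Big|\sum_j\frac{a_j\pm e_j}{1+\gamma_j}-\sum_ja_j\Big|\le3k^{1/2}\|a\|_2+k^{-1}\|b\|_{1/2}.\tag{A.2}$$
If $x=a+b\ge0$, then $x\ge a-e$, so (A.2) proves (b).

(c) Let $x-x'=a+b$, and let $\gamma$ be optimal for $L_0(x')$. Put $\beta=(k/2)|b|^{1/2}/\sum_j|b_j|^{1/2}$, with $\beta=0$ if $b=0$. Then $\gamma+\beta$ is admissible for $L$. Since $x'+a=x-b$, we have $x'+a+e\ge0$. Also $x\le(x'+a+e)+|b|$. Hence
$$L(x)\le\sum_j\frac{x'_j+a_j+e_j}{1+\gamma_j}+\sum_{j:\,b_j\ne0}\frac{|b_j|}{\beta_j}.$$
The last sum equals $2k^{-1}\|b\|_{1/2}$, so (A.2) proves (c).

(d) Let $\gamma',\gamma''$ be optimal for $L=L(x)$, and put $\beta=(\gamma')^2+\gamma''$. Then $\|\beta\|_1\le2k$ and $1+\gamma'+\gamma''\le2+\beta$. The set $J=\{j:\beta_j>2\}$ has at most $k$ elements, and
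$$\|x_{J^c}\|_1\le4L,\qquad\|x_J\|_{1/2}\le\|\beta\|_1\sum_{j\in J}x_j/\beta_j\le4kL .$$
Part (a) gives $Q(x_{J^c},0)\le16L$, and (3.1) gives $Q(x_J,0)\le4L$. So (A.1) yields the first claim. The second follows from $\sum_{j>k}x_{(j)}\le4L$ and $\sum_{j\le k}x_{(j)}^{1/2}\le4(kL)^{1/2}$.

(e) The function $\sum_j|y_j|^2/(1+\gamma_j)$ is jointly convex in $(y,\gamma)$. Its minimum over a convex set of $\gamma$ is thus convex in $y$. This minimum is also homogeneous of degree two and positive for $y\ne0$, so its square root is a norm. Monotonicity is clear. □

The next lemma holds for every stationary process and takes the place of a mixing condition. Let $\nu(v)$ be the profile of $F_v$. Let $|j|$ and $*$ denote distance to zero and convolution on $\mathbb Z/T\mathbb Z$.

**Lemma A.2.** Put $\kappa_j=C(1+|j|)^{-2}$ with $C$ large enough, and $\bar\nu(v)=\kappa*\nu(v)$. For all $a\in\mathbb C^T$,
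$$E\Big|\sum_ja_jy_j(v)\Big|^2\le\sum_j|a_j|^2\bar\nu_j(v),\qquad E|y_j(v)|^2\ge c\,\nu_j(v).$$

*Proof.* With $G(\omega)=T^{-1/2}\sum_th_te^{it\omega}$, we have
$$E\Big|\sum_ja_jy_j(v)\Big|^2=\int\Big|\sum_ja_jG(\omega-\omega_j)\Big|^2dF_v(\omega).$$
Extend $h_t$ by zero outside $\{1,\dots,T\}$. Its second differences have $\ell_1$ norm at most $CT^{-3/2}$, so $|1-e^{i\omega}|^2|G(\omega)|\le CT^{-2}$. Since also $|G|\le1$, we get $|G(\omega)|\le C(1+T|\omega|)^{-2}$ for $|\omega|\le\pi$. In particular, $\sum_j|G(\omega-\omega_j)|\le C$. By the Cauchy–Schwarz inequality, the integrand is at most $C\sum_j|a_j|^2|G(\omega-\omega_j)|$. Integrating arc by arc proves the first claim.

For $|\omega|\le\pi/T$ and $t_0=(T+1)/2$, we have $|G(\omega)|\ge T^{-1/2}\sum_th_t\cos\{(t-t_0)\omega\}$. All terms are nonnegative. At least $T/3$ indices satisfy $|t-t_0|\le T/4$, and each contributes at least $c/T$. Hence $|G(\omega)|\ge c$, which proves the second claim. □

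Define $\eta(v)=H\{\nu(v)\}^{1/2}$. Each $\nu_j$ is a positive semidefinite quadratic form in $v$, so $\eta$ is a seminorm, and $\eta\le\sigma$. Convolution with $\kappa$ increases any permutation invariant norm by at most a constant factor. In particular, $H\{\bar\nu(v)\}\le C\eta^2(v)$. Finally, put
$$q(v,w)=Q\{W(v,w),v^{\mathrm T}\Sigma w\}.$$
Almost surely, all these quantities depend on $v,w$ only modulo $\ker\Sigma$. We work modulo this kernel, so that $\sigma$ and $\eta$ are norms.

**Lemma A.3.** For fixed $v,w$, with probability at least $1-Ce^{-ck}$,
$$q(v,w)\le CH\big[\{\bar\nu(v)\bar\nu(w)\}^{1/2}\big],\qquad L_0\{W(v)\}\le\sigma^2(v)-c\,\eta^2(v).$$

*Proof.* We may assume that $\sigma(v),\sigma(w)>0$. Call a centered Gaussian vector $g\in\mathbb C^T$ *dominated* if its covariance matrix, as a vector in $\mathbb R^{2T}$, is at most the identity. By Lemma A.2, the vectors $g^v=y(v)/\bar\nu(v)^{1/2}$ and $g^w$ are dominated. So are $(g^v\pm g^w)/2$.

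Let $g$ be dominated and $\rho\ge0$. Then $\sum_j\rho_j|g_j|^2$ is a positive semidefinite quadratic form in standard normal variables. Its Frobenius norm is at most $2^{1/2}\|\rho\|_2$, and its spectral norm is at most $\|\rho\|_\infty$. By Lemma 1 of Laurent and Massart (2000), with probability at least $1-2e^{-r}$,
$$\Big|\sum_j\rho_j(|g_j|^2-E|g_j|^2)\Big|\le3r^{1/2}\|\rho\|_2+2r\|\rho\|_\infty.\tag{A.3}$$

For the first claim, take $\rho=\{\bar\nu(v)\bar\nu(w)\}^{1/2}$. Then
$$W(v,w)=\rho\,|(g^v+g^w)/2|^2-\rho\,|(g^v-g^w)/2|^2 .$$
By (A.1), it suffices to show that $Q(x,E\sum_jx_j)\le CH(\rho)$ for $x=\rho|g|^2$ with $g$ dominated. Let $J$ index the $\min(k,T)$ largest entries of $\rho$. Lemma A.1(a) gives
$$\|\rho_J\|_1\le H(\rho),\qquad\|\rho_{J^c}\|_2\le k^{-1/2}H(\rho),\qquad\|\rho_{J^c}\|_\infty\le k^{-1}H(\rho).$$

We treat $J$ and $J^c$ separately, using (A.3) with $r=k$. On $J$, (A.3) gives $\|g_J\|_2^2\le7k$, and so
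$$Q\Big(x_J,E\sum_{j\in J}x_j\Big)\le2\|\rho_J\|_1+k^{-1}\|x_J\|_{1/2}\le\|\rho_J\|_1\big(2+k^{-1}\|g_J\|_2^2\big)\le9H(\rho).$$
On $J^c$, (A.3) gives $|\sum_{j\notin J}(x_j-Ex_j)|\le5H(\rho)$. The seminorm $g\mapsto H(\rho_{J^c}|g|^2)^{1/2}$ has Lipschitz constant at most $\{H(\rho)/k\}^{1/2}$. Its second moment is at most
$$k^{1/2}\Big(\sum_{j\notin J}\rho_j^2E|g_j|^4\Big)^{1/2}\le CH(\rho).$$
Gaussian concentration therefore gives $H(x_{J^c})\le CH(\rho)$ with probability at least $1-e^{-k}$. Lemma A.1(a) and (A.1) now prove the first claim.

For the second claim, let $\gamma'$ attain the maximum defining $H\{\nu(v)\}$. Let $J$ index the $\min(k,T)$ largest entries of $\bar\nu=\bar\nu(v)$, and put
$$\gamma''=\frac{k\,\bar\nu_J}{2\|\bar\nu_J\|_1},\qquad\rho=\frac{\bar\nu}{1+\gamma'+\gamma''}.$$
These weights are deterministic and admissible, so $L_0\{W(v)\}\le\sum_j\rho_j|g^v_j|^2$. By Lemma A.2, the mean of this sum is at most
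$$\sum_j(1-\gamma'_j/2)E|y_j(v)|^2\le\sigma^2(v)-c\,\eta^2(v).$$
On $J$ we have $\rho_j\le2\|\bar\nu_J\|_1/k$, and on $J^c$ we have $\rho_j\le\bar\nu_j$. Thus $\|\rho\|_\infty\le C\eta^2(v)/k$ and $\|\rho\|_2\le C\eta^2(v)/k^{1/2}$. Apply (A.3) with $r$ a sufficiently small constant multiple of $k$. □

We now make these bounds uniform. For $K\subset\{1,\dots,d\}$ with $|K|=s$, let $\mathcal E_K=\mathcal U+\mathbb R^K$, where $\mathbb R^K$ is the coordinate subspace. Its dimension is at most $2s$.

**Lemma A.4.** Every $u\in\mathcal U$ satisfies
$$\eta^2(u)\le\{\Phi_*+(\theta_0\Phi_*)^{1/2}\}\sigma^2(u).\tag{A.4}$$
With probability at least $1-e^{-ck}$, the following hold for all $K$, all $v,w\in\mathcal E_K$ and all $u\in\mathcal U$:
$$q(v,w)\le C\eta(v)\eta(w),\tag{A.5}$$
$$q(u,w)\le C\Phi_*^{1/2}\sigma(u)\{\eta(w)+\theta_0^{1/2}\sigma(w)\},\tag{A.6}$$
$$L\{W(v)\}\le\sigma^2(v)-c\,\eta^2(v).\tag{A.7}$$

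*Proof.* Write the profile of $\mu^u$ as $\mu'+\mu''$, where $\mu'$ retains its $n$ largest entries. Lemma A.1(a) gives $H(\mu')\le\Phi_*$. Also
$$\Phi_*\ge\mu^u_{(n)}\big[k+\{k(n-k)\}^{1/2}\big]\ge\mu^u_{(n)}(kn)^{1/2},$$
so $k\|\mu''\|_\infty\le\theta_0\Phi_*$. Since $H(\mu'')\le(k\|\mu''\|_\infty)^{1/2}$, this proves (A.4).

For $x,x'\ge0$, the Cauchy–Schwarz inequality gives
$$H\{(xx')^{1/2}\}^2\le\min\{H(x)H(x'),\ k\|x\|_\infty\|x'\|_1\}.$$
The first bound and Lemma A.3 give (A.5) for fixed vectors. Applying the first bound to $x=\kappa*\mu'$ and the second to $x=\kappa*\mu''$, with $x'=\bar\nu(w)$, gives (A.6) for fixed vectors.

The right sides of (A.5) and (A.6) are products of two norms. In each norm, take an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^{2s}$ points. Let $M_0$ be the maximum of $q$ over pairs of net points, and let $M$ be its supremum over the two spheres. Bilinearity and the subadditivity of $Q^{1/2}$ give $M^{1/2}\le M_0^{1/2}+2(\epsilon M)^{1/2}$. For $\epsilon=1/16$, this gives $M\le4M_0$.

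For (A.7), normalize $\eta(v)=1$. Choose $v_0$ in an $\epsilon$-net of the unit sphere of $\eta$ with $\eta(v-v_0)\le\epsilon$. Apply Lemma A.1(c) with $\ell=\sigma^2(v)-\sigma^2(v_0)$, then Lemma A.3 at $v_0$, and then (A.5). We obtain
$$L\{W(v)\}\le L_0\{W(v_0)\}+\ell+3q(v-v_0,v+v_0)\le\sigma^2(v)-c+C\epsilon .$$
A small absolute $\epsilon$ gives (A.7).

There are at most $(ed/s)^s$ sets $K$, so we have used Lemma A.3 at most $\exp\{Cs\log(ed/s)\}$ times. None of the constants depends on $C_0$. A union bound finishes the proof once $C_0$ is large. □

*Proof of Theorem 4.2.* Let $c_1\in(0,1)$ be a small absolute constant, which serves as the threshold $c$ in the hypothesis. If $\theta\le1$ and $\Phi_*>c_1\theta$, the claim is trivial. So assume $\Phi_*\le c_1\theta_0$, and work on the event of Lemma A.4. By (3.4), it suffices to bound $R(\mathcal U)$.

Let $\mathcal V\ne\mathcal U$ be a candidate that $\mathcal U$ does not defeat. Choose a canonical pair $(u,v)$ for which (3.3) fails. Write $v=u\cos\alpha+z\sin\alpha$, where $z\perp\mathcal U$ is a unit vector. The vectors $u,v,z$ lie in a common $\mathcal E_K$. We have $u^{\mathrm T}\Sigma z=0$ and $\sigma^2(u)\ge(1+\theta)\sigma^2(z)$. Therefore
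$$\Delta=\sigma^2(u)-\sigma^2(z)\ge\max\{\theta_0\sigma^2(u)/2,\ \theta\sigma^2(z)\}.$$
By (A.4) and (A.5), $q(u,u)\le\Delta/12$ if $c_1$ is small enough.

If $\alpha\ge\pi/4$, then Lemma A.1(b) and (A.7) give
$$L\{W(u)\}\ge\sigma^2(u)-\Delta/4>\sigma^2(u)-\Delta\sin^2\alpha=\sigma^2(v)\ge L\{W(v)\}.$$
So it is the first comparison in (3.3) that fails, and $\alpha\le\pi/4$. Put $z'=z\cos\alpha-u\sin\alpha$ and $V=W(u)-W(z)$. Then
$$W(v,z')=\cos(2\alpha)W(u,z)-\sin\alpha\cos\alpha\,V .$$
The failed comparison reads $Q\{W(v,z'),0\}\le q(u,z)$. With (A.1) and $\cos\alpha\ge2^{-1/2}$, it gives
$$Q(V,0)\sin\alpha\le6\,q(u,z).\tag{A.8}$$

Next, Lemma A.1(b), (A.7) and (A.1) give
$$\Delta+c\,\eta^2(z)\le3Q\{W(z),\sigma^2(u)\}\le6q(u,u)+6Q(V,0).$$
Hence $Q(V,0)\ge c\{\Delta+\eta^2(z)\}$. Thus persistence in the direction $z$ enlarges the effective gap. Combining this with (A.6) and (A.8) yields
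$$\sin^2\alpha\le C\Phi_*\frac{\sigma^2(u)\{\eta^2(z)+\theta_0\sigma^2(z)\}}{\{\Delta+\eta^2(z)\}^2}.$$
If $\theta\le1$, the fraction is at most $\sigma^2(u)/\Delta\le2/\theta$. If $\theta>1$, we use $\eta\le\sigma$ to bound it by $8\sigma^2(z)/\sigma^2(u)\le8/\theta$. Therefore $R^2(\mathcal U)\le C\Phi_*/\theta$. □

*Proof of Theorem 4.1.* Write $u=u_1$, $\Phi=\Phi(\mu^u)$ and $\Psi=\Psi(\mu^u)$. Since $\Psi\le1$, Theorem 4.2 settles every case except $\theta>1$ with $\Phi>c_1$. In that case it suffices to show that $R^2(\mathcal U)\le C_\delta/(\theta\Psi)$.

By Lemma A.1(e), $N(v)=L\{W(v)\}^{1/2}$ is a seminorm in $v$. By Lemma A.2 and Gaussianity, $E|y_j(u)|\ge c\,\nu_j(u)^{1/2}$. Jensen's inequality and Lemma A.1(d) then give
$$M=EN(u)\ge c\,L\{\nu(u)\}^{1/2}\ge c(\lambda_1\Psi)^{1/2}.$$
View $N(u)$ as a seminorm of a standard Gaussian vector, and let $\ell$ be its Lipschitz constant. The Gaussian Poincaré inequality gives $\mathrm{Var}\{N(u)\}\le\ell^2$. By duality, $N(u)$ is at least the absolute value of some centered normal variable with variance $\ell^2$. Therefore, for $0<t\le1/2$,
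$$\mathbb P\{N(u)\le tM\}\le\min(tM/\ell,\ 4\ell^2/M^2)\le(4t^2)^{1/3}.$$
So $N^2(u)\ge c_\delta\lambda_1\Psi$ with probability at least $1-\delta$, for some $c_\delta>0$.

Work on the intersection of this event with that of Lemma A.4. Put $r=(c_\delta\theta\Psi)^{-1/2}$. We may assume $r\le1/4$, since otherwise the claim is trivial. Take $\mathcal V,v,z,V$ as in the previous proof. By (A.7), $N(z)\le\sigma(z)\le rN(u)$.

If $\alpha\ge\pi/4$, then $N(v)\le(2^{-1/2}+r)N(u)<N(u)$. So again the first comparison fails, and (A.8) holds. Lemma A.1(c) gives $N^2(u)\le2N^2(z)+3Q(V,0)$, and hence $Q(V,0)\ge N^2(u)/4$. Finally,
$$4rW(u,z)=W(ru+z)-W(ru-z),\qquad N(ru\pm z)\le2rN(u).$$
Lemma A.1(d) and (A.1) thus give $q(u,z)\le CrN^2(u)$. By (A.8), $\sin\alpha\le Cr$, as required. □

### Proof of Theorem 4.3

We construct processes in $\mathbb R^{d-m+1}$ whose first principal component has spectral measure exactly $\lambda\mu$, where $\lambda$ is the leading eigenvalue. Appending $m-1$ independent coordinates with this spectral measure then gives members of $\mathcal M(s,m,\theta,\mu)$.

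A regular $\mu$ puts no mass on the endpoints of the arcs. We identify vectors with step functions that are constant on each $I_j$. Let $\pi_0$ be the point mass at zero if $\mu$ is supported on the frequencies $\omega_j$. Otherwise, let $\pi_0$ have density $P_T$. In both cases $\mu*\pi_0\le\Lambda\mu$. Put $\delta^2=c_2/\Lambda$, where $c_2$ is a small absolute constant.

*Step 1: the family.* In Step 3 we choose numbers $\vartheta\ge2\theta$ and $\varsigma=\sin\alpha\in(0,\delta]$, and even step functions $\gamma\in[0,1]^T$ and $w\ge0$ with $\int w\,d\mu=1$. With $\lambda=1+\vartheta$, they will satisfy
$$2\Lambda\varsigma^2\|w\|_\infty\le\lambda.\tag{A.9}$$
The symmetric probability measure $\nu=(w\mu)*\pi_0$ is at most $\Lambda\|w\|_\infty\mu$. Define the even functions $a,b$ and the number $\beta$ by
$$a=\Big(\lambda-\varsigma^2\frac{d\nu}{d\mu}\Big)^{1/2},\qquad\beta=\frac{\varsigma\vartheta}{\int\gamma a^2d\mu},\qquad b=\beta\gamma a .$$
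Then $\lambda/2\le a^2\le\lambda$, and
$$\int a^2d\mu=\lambda-\varsigma^2,\qquad\int ab\,d\mu=\varsigma\vartheta,\qquad\int b^2d\mu\le\frac{\varsigma^2\vartheta^2}{\int\gamma a^2d\mu}.$$
Our choices will also satisfy
$$\int b^2d\mu\le\varsigma^2\vartheta+\frac{\min(\vartheta,1)}8,\qquad
\beta^2\lambda\sum_{j:\,\gamma_j>0}\frac{\gamma_j^2}{w_j}\le C\delta^2k.\tag{A.10}$$

Let $\xi$ be a centered stationary Gaussian series with spectral measure $\mu$. For an even real function $f$, let $f[\xi]$ be the real series obtained from $\xi$ with transfer function $f$. Let $Y$ be independent of $\xi$, with first coordinate zero. Its other coordinates are independent centered stationary Gaussian series with spectral measure $\nu$. For each $(s-m)$-sparse unit vector $z\perp e_1$, put
$$X_t=\frac{(a-\varsigma b)[\xi]_t}{\cos\alpha}\,e_1+b[\xi]_t\,z+Y_t,\qquad u_z=e_1\cos\alpha+\varsigma z .$$

The series $u_z^{\mathrm T}X=a[\xi]+\varsigma z^{\mathrm T}Y$ has spectral measure $a^2\mu+\varsigma^2\nu=\lambda\mu$. Moreover,
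$$u_z^{\mathrm T}\Sigma z=\varsigma\vartheta+\varsigma=\lambda u_z^{\mathrm T}z .$$
The plane spanned by $e_1$ and $z$ is invariant under $\Sigma$, and $\Sigma$ is the identity on its orthogonal complement. Hence $\Sigma u_z=\lambda u_z$. The other eigenvalue $\lambda'$ in this plane satisfies
$$\varsigma^2\lambda+\lambda'\cos^2\alpha=z^{\mathrm T}\Sigma z=1+\int b^2d\mu .$$
By (A.10) and $\cos^2\alpha\ge3/4$, we get $\lambda'\le1+\min(\vartheta,1)/6$. Thus $(1+\vartheta/2)\max(1,\lambda')\le\lambda$, which gives the required eigengap.

*Step 2: the Kullback–Leibler divergence.* Consider polynomials $p(\omega)=\sum_{t=1}^Tp_te^{it\omega}$. For $\mu$-almost all $\omega,\omega'\in I_j$, every such $p$ satisfies
$$|p(\omega)|^2\le C\int|p(\omega'+x)|^2d\pi_0(x).\tag{A.11}$$
In the atomic case this holds because $\omega=\omega'$. In the other case, put $\rho=1-1/T$. The inverse of the covariance matrix associated with $P_T$ has quadratic form
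$$|x_1|^2+\sum_{t<T}\frac{|x_{t+1}-\rho x_t|^2}{1-\rho^2}.$$
At $x_t=e^{it(\omega-\omega')}$ this is at most $1+(2\pi+1)^2$, and (A.11) follows from the Cauchy–Schwarz inequality.

Integrating (A.11) over $\omega'\in I_j$ against $w\,d\mu$ gives $w_j\mu_j|p(\omega)|^2\le C\int|p|^2d\nu$. Let $\Xi$ be the $T\times T$ covariance matrix associated with $\nu$, let $\Xi^+$ be its pseudoinverse, and put $e(\omega)=(e^{it\omega})_{t\le T}$. Suppose that $w_j\mu_j>0$. The last inequality says that, for $\mu$-almost all $\omega\in I_j$, the vector $e(\omega)$ lies in the range of $\Xi$ and
$$e(\omega)^*\Xi^+e(\omega)\le C/(w_j\mu_j).$$

Given $\xi$, the laws indexed by $z$ and $z'$ are Gaussian with the same covariance. Their means differ by $b[\xi]_t(z-z')$. Revealing $\xi$ can only increase the divergence, so (A.10) gives
$$\mathrm{KL}(\mathbb P_z,\mathbb P_{z'})\le\frac{\|z-z'\|_2^2}2\int b^2(\omega)\,e(\omega)^*\Xi^+e(\omega)\,d\mu(\omega)\le C\beta^2\lambda\sum_{j:\,\gamma_j>0}\frac{\gamma_j^2}{w_j}\le C\delta^2k.\tag{A.12}$$

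*Step 3: the parameters.* Write $\Phi=\Phi(\mu)$ and $\Psi=\Psi(\mu)$. In both cases below, $r\in[0,1]$ is the constant that makes $\int w\,d\mu=1$.

Suppose first that $\Psi\ge1/6$. Take $\vartheta=2\theta$ and $\varsigma^2=\delta^2\min(1,\Phi/\theta)$. Let $J$ consist of the indices of the $n$ largest $\mu_j$ and their negatives. By the Cauchy–Schwarz inequality, $\sum_{j\in J}\mu_j\le2\Phi/\theta_0$.

Apply Lemma A.1(a) to the $n$ largest entries, and average the maximizer with its reflection. This gives an even $\gamma\in[0,1]^T$ supported on $J$, with $\|\gamma\|_2^2\le k$ and $\int\gamma\,d\mu\ge\Phi/2$. Put $w=\theta_01_J/(2\Phi)+r$. Then $\varsigma^2\|w\|_\infty\le2\delta^2$, which gives (A.9). Since $\int\gamma a^2d\mu\ge\lambda\Phi/4$ and $\vartheta^2/\lambda\le4\theta\theta_0$, we have
$$\int b^2d\mu\le16\delta^2\theta_0,\qquad
\beta^2\lambda\sum_{j\in J}\frac{\gamma_j^2}{w_j}\le\frac{64\delta^2\theta_0}{\Phi}\cdot\frac{2k\Phi}{\theta_0}=128\delta^2k .$$
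So (A.10) holds.

Suppose next that $\Psi<1/6$. Take $\vartheta=2\max(\theta,1/\Psi)$ and $\varsigma^2=2\delta^2/(\vartheta\Psi)$. Let $J=\{j:\mu_j>\Psi/k\}$. Since $\mu_{(k)}\le\Psi/k$, we have
$$|J|\le k,\qquad\sum_{j\in J}\mu_j^{1/2}\le(k\Psi)^{1/2},\qquad\sum_{j\notin J}\mu_j\le2\Psi .$$
Put $\gamma=1_J$. Put $w_j=(k\Psi\mu_j)^{-1/2}+r$ on $J$ and $w_j=r$ elsewhere. Then $\|w\|_\infty\le2/\Psi\le\lambda$, which gives (A.9). Also
$$\int\gamma a^2d\mu\ge\lambda-\varsigma^2-2\Psi\lambda\ge\vartheta(1-3\Psi).$$
Hence $\beta\le2\varsigma$, and
$$\int b^2d\mu\le\varsigma^2\vartheta(1+6\Psi)=\varsigma^2\vartheta+12\delta^2,\qquad
\beta^2\lambda\sum_{j\in J}w_j^{-1}\le4\varsigma^2\lambda k\Psi\le12\delta^2k .$$
So (A.10) holds again. In both cases, $\varsigma^2\ge\delta^2\varepsilon^2(\mu)/6$.

*Step 4: testing.* The Varshamov–Gilbert lemmas (Massart, 2007, Lemmas 4.7 and 4.10) provide $M\ge2$ unit vectors $z\in\mathbb R^{d-m}$. They are $(s-m)$-sparse, their mutual distances are at least $c$, and
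$$\log M\ge c(s-m)\log\{e(d-m)/(s-m)\}.$$
Since $s\ge2m$, this gives $\log M\ge ck$. The corresponding principal subspaces satisfy
$$D^2\ge1-u_z^{\mathrm T}u_{z'}=\varsigma^2\|z-z'\|_2^2/2\ge c\varsigma^2 .$$
For small $c_2$, the divergences in (A.12) are at most $(\log M)/10$. Every test then has maximal error probability at least $1/4$, by Fano's inequality if $M\ge3$ and by Pinsker's inequality if $M=2$. Apply this to the test that selects the subspace nearest to $\widetilde{\mathcal U}$. □

### Proof of Corollary 4.5

For nonzero $u\in\mathcal U$, the measure $\mu^u$ has a density bounded by $\tau/(2\pi)$. So $\mu^u_j\le\tau/T$, and
$$\Phi_*\le\frac\tau T\big[k+\{k(n-k)\}^{1/2}\big]\le\frac{2k\tau}{\theta_0T}.$$
Theorem 4.2 applies, and $1/(\theta\theta_0)\le(1+\theta)/\theta^2$. In the lag 1 model, the autocorrelation of $u_1^{\mathrm T}X_t$ at lag $h\ge0$ is $u_1^{\mathrm T}A^h\Sigma u_1/\lambda_1=u_1^{\mathrm T}A^hu_1$. □

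### Proof of Proposition 4.6

Normalize $\mathrm{tr}(B)=1$. The function $\sum_{t,t'}B_{tt'}\cos\{\omega(t-t')\}$ has average one over the circle, so it is at least one at some $\omega$. Let $r=\lfloor(s-1)/2\rfloor$ and $K=\{2,\dots,2r+1\}$. On $\mathbb R^K$, let $A$ be $\rho$ times a direct sum of $r$ planar rotations by $\omega$. Let $A$ vanish on the other coordinates.

For $0\le\rho<1$, the innovation covariance $\Sigma-A\Sigma A^{\mathrm T}$ is positive definite. The first coordinate is white noise, so $\tau=1$.

As $\rho\uparrow1$, the sample converges in law. In the limit, its part in $\mathbb R^K$ is $\zeta\cos(\omega t)+\zeta'\sin(\omega t)$. Here $\zeta\sim N_{2r}(0,I_{2r})$, and $\zeta'$ is obtained by rotating each block of $\zeta$ by $\pi/2$. The submatrix $(S_B)_{KK}$ then has rank at most two and trace at least $\|\zeta\|_2^2$. On the other hand, $E(S_B)_{11}=1+\theta$.

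If $r\ge320(1+\theta)$, the inequalities of Markov and Chebyshev show that the open event
$$\|(S_B)_{KK}\|_2>4(S_B)_{11}$$
has probability above $0.95$ under the limit law. It therefore has probability above $0.9$ for some $\rho<1$.

On this event, the maximum $M$ of $v^{\mathrm T}S_Bv$ over $s$-sparse unit vectors exceeds $4(S_B)_{11}$. Write a maximizer as $\pm e_1\cos\alpha+z\sin\alpha$, where $z\perp e_1$ is an $s$-sparse unit vector and $0\le\alpha\le\pi/2$. The triangle inequality gives $M^{1/2}\le(S_B)_{11}^{1/2}+M^{1/2}\sin\alpha$. Hence $\sin\alpha\ge1/2$. □
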